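# A short proof of the lower bound for parametrically assisted density deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2014) gave a minimax lower bound for estimating a density at a point from contaminated data, when the density is close to a known density $f_0$. We give a short, self-contained proof for symmetric, ordinary smooth errors whose characteristic function has two derivatives obeying the same polynomial upper bound as the function itself. It applies to every $f_0$ that is bounded away from zero near the point. The two candidates produce observed densities that differ only on a short interval, so their $\chi^2$ distance is bounded in one line. If the characteristic function is only bounded above, the result persists when $f_0(x)\ge \mathrm{const.}/(1+x^4)$, but can fail when $f_0$ is compactly supported.

**Key words:** deconvolution, measurement errors, minimax lower bound, ordinary smooth errors, two-point method.

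## 1 Introduction

Optimal convergence rates for density deconvolution go back to Carroll and Hall (1988) and Fan (1991); see Meister (2009) for an introduction. Delaigle and Hall (2014), referred to below as DH, showed that faster rates are attainable when the target density is close to a parametric model. Their Theorem 1 concerns the optimality of these rates for ordinary smooth errors, and is the subject of this paper. We do not consider their separate theorem for supersmooth errors.

DH obtain their result by modifying the proof of Fan's (1991) Theorem 5. That proof adds a bump to the density of the unobserved variable. Convolution with the error spreads the bump over the whole line, so one must bound the tails of the convolved bump from above and those of the observed density from below. The $\chi^2$ integral is then split into two regions, which are treated by different methods. A shorter version uses a Cauchy base density and a weighted Plancherel identity; see Delaigle and Meister (2008), Meister (2009) and, recently, Xie (2026). Both versions need a heavy-tailed base density. In particular, DH take $f_0(x)=C_r(1+x^2)^{-r}$ in their proof, although their statement allows a general $f_0$.

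We place the bump in the density of the observations instead, and deconvolve it. This device is not new. Butucea (2007) and Butucea, Matias and Pouet (2007) used it in lower bounds for goodness-of-fit testing, and these are the closest earlier constructions known to us. It is also related to the vaguelette–wavelet decomposition of Abramovich and Silverman (1998).

We add two ingredients. The bump has a nonnegative Fourier transform, which makes the pointwise separation of the candidates immediate. Both candidates also contain the same small Cauchy component, which keeps them nonnegative whatever the tails of $f_0$. The resulting proof needs no tail bound for the observed density, no splitting of integrals and no Plancherel identity. Its only analytic step is an elementary bound on one Fourier integral. The final reduction to two points is Le Cam's (1973).

The candidates are constructed in section 2 and the results are stated in section 3. The whole proof of the main theorem is in Appendix A.1. Appendices A.2 and A.3 are not needed for it; they examine errors that are not assumed to be ordinary smooth.

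## 2 Model and Methodology

### 2.1 The model

The data $W_1,\ldots,W_n$ are independent copies of $W=X+U$, where $X$ and $U$ are independent. Write $\phi_f(t)=\int e^{itx}f(x)\,dx$. As in DH, the error density $f_U$ is known and symmetric, and its Fourier transform $\phi_U$ has no zeros. Since $\phi_U$ is real and continuous, with $\phi_U(0)=1$, it is positive.

We wish to estimate $f_X(x_0)$, where $f_X=f_0+\psi$ and $f_0$ is a known density that is bounded away from zero near $x_0$. By translation we take $x_0=0$, so that for some $a>0$,

$$f_0(x)\ge a\quad\text{for } |x|\le 2a. \tag{2.1}$$

Fix an integer $\beta\ge1$ and positive constants $C_2,C_3,C_4$, and let $\eta=\eta(n)$ satisfy

$$C_3\,n^{-1/2}\le\eta\le C_4. \tag{2.2}$$

Let $\Psi_n$ be the class of functions $\psi$ such that $f_0+\psi$ is a probability density and $\max_{0\le j\le\beta}\sup_x|\psi^{(j)}(x)|\le C_2\,\eta$. These are conditions (3.14)–(3.16) of DH. For errors of order $\alpha>0$, in the sense of section 3.1, the rate of interest is

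$$r_n=\big(\eta^{2\alpha+1}/n^\beta\big)^{1/(2\alpha+2\beta+1)}=\eta\,(n\eta^2)^{-\beta/(2\alpha+2\beta+1)}.$$

### 2.2 The two candidates

Put $\delta=\{C_3^2/(n\eta^2)\}^{1/(2\alpha+2\beta+1)}$. Then

$$0<\delta\le1,\qquad \eta^2\delta^{2\alpha+2\beta+1}=C_3^2/n,\qquad \eta\,\delta^\beta \text{ is a fixed multiple of } r_n. \tag{2.3}$$

Let $J$ be a nonzero, odd, infinitely differentiable real function supported in $[-a/2,a/2]$, and put $L=-J*J$. Then $L$ is smooth, even and supported in $[-a,a]$. Moreover, $\phi_L=|\phi_J|^2\ge0$ and $\phi_L(0)=0$. Define the bump $q$ and its deconvolution $\Delta$ by

$$q(x)=\delta^{\alpha+\beta}L(x/\delta),\qquad 
\Delta(x)=\frac1{2\pi}\int e^{-itx}\,\frac{\phi_q(t)}{\phi_U(t)}\,dt. \tag{2.4}$$

We shall see that, under the conditions of Theorem 1, $|\Delta(x)|\le B/(1+x^2)$ for a constant $B$ not depending on $n$ or $\eta$. Let $\rho$ be a smooth probability density supported in $[-a,a]$, and define

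$$b(x)=B\Big\{\frac1{1+x^2}-\pi\rho(x)\Big\},\qquad \psi_1=c\,\eta\,b,\qquad \psi_2=c\,\eta\,(b+\Delta), \tag{2.5}$$

where $c>0$ is a small constant. Thus $\psi_1$ moves mass of order $\eta$ from a neighbourhood of the origin into a Cauchy component, which is large enough to absorb the negative part of $c\eta\Delta$.

## 3 Theoretical Properties

### 3.1 Conditions on the errors

We use the following assumptions, where $\alpha$, $d_0$ and $C_5$ are positive constants:

(A1) $\phi_U(t)\ge d_0\,(1+|t|)^{-\alpha}$ for all $t$;

(A2) $|\phi_U^{(j)}(t)|\le C_5\,(1+|t|)^{-\alpha}$ for all $t$ and $j=0,1,2$.

Together, (A1) and the case $j=0$ of (A2) are the definition of ordinary smooth errors, (3.1) in DH. Their Theorem 1 is presented for errors in this class that also satisfy

$$|\phi_U^{(j)}(t)|\le C_5\,(1+|t|)^{-j-\alpha},\qquad j=0,1,2, \tag{3.1}$$

which is stronger than (A2).

### 3.2 Optimality

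Let $\mathcal S$ be the set of measurable functions of $W_1,\ldots,W_n$, and let $P_k$ denote probability when $f_X=f_k\equiv f_0+\psi_k$. See Appendix A.1 for a proof of the following result.

**Theorem 1.** *Assume (2.1), (2.2), (A1) and (A2). For each $\epsilon\in(0,\frac12)$ there is a constant $c_0>0$, not depending on $n$ or $\eta$, such that for every $n$ there exist $\psi_1,\psi_2\in\Psi_n$ satisfying*

$$\inf_{T\in\mathcal S}\ \max_{k=1,2}\ P_k\big\{|T-f_k(x_0)|>c_0\,r_n\big\}\ \ge\ \tfrac12-\epsilon. \tag{3.2}$$

Unlike DH, we do not require $C_4$ to be small.

**Remark 1.** As printed, display (3.18) of DH says that the probability in (3.2), with $c_0$ replaced by $C$, tends to zero as $n\to\infty$ and then $C\to\infty$. That holds trivially with $\psi_1=\psi_2=0$. Their discussion and proof make it clear that a lower bound of the form (3.2) is intended. Our candidates satisfy the printed display as well, because $|f_2(x_0)-f_1(x_0)|=O(r_n)$ by (A.2), and so one can take $T\equiv f_1(x_0)$.

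### 3.3 The role of condition (A1)

DH introduce their theorem in the setting of ordinary smooth errors, but do not repeat (A1) in its statement. Their proof avoids (A1) by choosing a heavy-tailed $f_0$. Our construction covers that case too, including $f_0(x)=C_r(1+x^2)^{-r}$ for $\frac12<r\le2$; see Appendix A.2.

**Theorem 2.** *Theorem 1 remains true if (A1) is replaced by the assumption that $f_0(x)\ge C_6/(1+x^4)$ for all $x$, where $C_6>0$.*

One cannot omit (A1) and also leave $f_0$ unrestricted. On that reading the lower bound is false, as the next result shows; see Appendix A.3.

**Theorem 3.** *Let $\beta=1$, $\alpha=52$ and $\eta=n^{-1/2}(\log n)^{53}$, so that (2.2) holds for all large $n$. Let $f_0$ satisfy (2.1) and vanish outside $[-1,1]$. There exist a symmetric density $f_U$, with $\phi_U$ positive and satisfying (3.1) for some $C_5$, and estimators $T_n$, such that*

$$\sup_{\psi\in\Psi_n}E\{T_n-f_X(0)\}^2=o(r_n^2).$$

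We have not tried to make $\alpha$ small in this example.

## A Appendix

Throughout, $C$ denotes a positive constant that may change from line to line, but does not depend on $n$, $\eta$ or $c$.

### A.1 Proof of Theorem 1

*Step 1: Bounds for $\Delta$.* Put $v=\phi_q/\phi_U$, where $\phi_q(t)=\delta^{\alpha+\beta+1}\phi_L(\delta t)$. Since $v$ is real and even, $\Delta$ is real. By (A1) and (A2), the function $1/\phi_U$ and its derivatives $-\phi_U'/\phi_U^2$ and $2(\phi_U')^2/\phi_U^3-\phi_U''/\phi_U^2$ are bounded in modulus by $C(1+|t|)^\alpha$. Therefore, as $\delta\le1$,

$$|v^{(k)}(t)|\le C\,\delta^{\alpha+\beta+1}(1+|t|)^\alpha\Lambda(\delta t),\qquad k=0,1,2, \tag{A.1}$$

where $\Lambda=|\phi_L|+|\phi_L'|+|\phi_L''|$ decreases faster than any power. Substituting $s=\delta t$ gives $\int|t|^j|v^{(k)}(t)|\,dt\le C\delta^{\beta-j}$ for $0\le j\le\beta$. Since $(1+x^2)\Delta(x)$ is the inverse Fourier transform of $v-v''$, it follows that

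$$\sup_x|\Delta^{(j)}(x)|\le C\delta^{\beta-j}\le C\quad(0\le j\le\beta),\qquad |\Delta(x)|\le \frac{B}{1+x^2}. \tag{A.2}$$

In particular $\Delta$ is integrable and $\phi_\Delta=v$, so $\int\Delta=v(0)=0$ and $\Delta*f_U=q$. Finally, $\phi_L\ge0$ and $1/\phi_U(t)\ge|t|^\alpha/C_5$, whence

$$\Delta(0)\ge\frac{\delta^\beta}{2\pi C_5}\int|s|^\alpha\phi_L(s)\,ds\ \ge\ \delta^\beta/C. \tag{A.3}$$

*Step 2: The candidates belong to $\Psi_n$.* Both $\psi_1$ and $\psi_2$ integrate to zero. By (A.2), their derivatives of orders $0,\ldots,\beta$ are bounded by $Cc\eta$, which is at most $C_2\eta$ for small $c$. For small $c$, (2.1) and (2.2) also give $c\eta B\pi\rho\le f_0/2$. Hence, by (A.2),

$$f_1>f_0/2,\qquad f_2\ge f_0/2.$$

*Step 3: The $\chi^2$ distance.* The observed densities $g_k=f_k*f_U$ satisfy $g_1>0$ and $g_2-g_1=c\eta q$, and $q$ vanishes outside $[-a,a]$. On that interval, (2.1) gives $g_1\ge\frac12a\,P(|U|\le a)$. This constant is positive, because $L$ vanishes outside $[-a,a]$ and $E\,L(U)=(2\pi)^{-1}\int\phi_L\phi_U>0$. Thus, by (2.3),

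$$\chi^2\equiv\int\frac{(g_2-g_1)^2}{g_1}\le Cc^2\eta^2\int q^2\le Cc^2\eta^2\delta^{2\alpha+2\beta+1}\le\frac{Cc^2}{n}. \tag{A.4}$$

*Step 4: Conclusion.* Let $Z=\prod_i g_2(W_i)/g_1(W_i)$, and fix $c$ small enough for Step 2 and for the last inequality below. For every event $\mathcal E$ determined by the data,

$$|P_2(\mathcal E)-P_1(\mathcal E)|\le \{E_1(Z-1)^2\}^{1/2}=\{(1+\chi^2)^n-1\}^{1/2}\le\big(e^{Cc^2}-1\big)^{1/2}\le2\epsilon.$$

By (A.3) and (2.3), $f_2(0)-f_1(0)=c\eta\Delta(0)\ge3c_0r_n$ for a constant $c_0>0$. Given $T\in\mathcal S$, put $\mathcal E_k=\{|T-f_k(0)|>c_0r_n\}$. The complement of $\mathcal E_1$ is contained in $\mathcal E_2$, so

$$P_1(\mathcal E_1)+P_2(\mathcal E_2)\ge P_1(\mathcal E_1)+1-P_2(\mathcal E_1)\ge1-2\epsilon.$$

This proves (3.2). ∎

### A.2 Proof of Theorem 2

In (2.4) and in the definition of $v$, replace $\phi_U(t)$ by $(1+t^2)^{-\alpha/2}$, which is even and satisfies (A1) and (A2) with suitable constants. Steps 1, 2 and 4 are unchanged, except that $\Delta*f_U$ need not equal $q$. It remains to prove $\chi^2\le Cc^2/n$, for which we use the standard weighted Plancherel argument (see Delaigle and Meister, 2008).

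Choose $u_0$ with $P(|U|\le u_0)\ge\frac12$. Then $g_1(x)\ge\frac14\inf_{|u|\le u_0}f_0(x-u)\ge1/\{C(1+x^4)\}$. By (A.1) and (A2), the Fourier transform $v\phi_U$ of $\Delta*f_U$ and its second derivative are bounded in modulus by $C\delta^{\alpha+\beta+1}\Lambda(\delta t)$. Hence

$$\chi^2\le Cc^2\eta^2\!\int(1+x^4)(\Delta*f_U)^2\,dx\le Cc^2\eta^2\!\int\big\{|v\phi_U|^2+|(v\phi_U)''|^2\big\}\,dt\le Cc^2\eta^2\delta^{2\alpha+2\beta+1},$$

and (2.3) completes the proof. ∎

### A.3 Proof of Theorem 3

We construct errors that carry high-frequency information far from the origin, where the observed density, and hence the sampling noise, is small. The estimator inverts an oscillating factor by a truncated series, a device related to the kernels of Belomestny and Goldenshluger (2019).

*The error density.* Let $\kappa$ be a smooth, even function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $p$ be the density proportional to $(1+x^2)^{-6}$. Then $\phi_p(t)$ is $e^{-|t|}$ times a polynomial of degree 5 in $|t|$, with positive coefficients and constant term 1. Define $u$ by

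$$\phi_u(t)=\{1-\kappa(t)\}\,|t|^{-56}\{1+\cos(t^2)\}.$$

We have $|\phi_u^{(j)}(t)|\le C(1+|t|)^{j-56}$ for $0\le j\le12$. Hence $u$ is real and even, $|u(x)|\le C(1+x^2)^{-6}$ and $\int u=0$. For a small fixed $\lambda>0$, therefore, $f_U=p+\lambda u$ is a symmetric density with finite tenth moment. It satisfies $\phi_U(t)\ge e^{-|t|}$, and also (3.1) with $\alpha=52$.

*The estimator.* Put $h=1/\log n$, $M=\lceil h^{-6}\rceil$ and $\tau=26\log(1/h)$, and take $n$ so large that $4\le2\tau\le1/h$. Define

$$Q(\theta)=\sum_{m\ne0}(-1)^{m+1}y_m\,e^{im\theta},\qquad y_m=|m|\,\kappa(m/M).$$

The $m$th Fourier coefficient of $Q(\theta)(1+\cos\theta)$ is $\frac12(-1)^m(y_{m+1}-2y_m+y_{m-1})$. This equals 1 if $m=0$, is $O(M^{-1})$ uniformly in $m\neq0$, and vanishes if $|m|>2M+1$. Thus, by Parseval's identity,

$$Q(\theta)(1+\cos\theta)=1+R(\theta),\qquad\int_0^{2\pi}|R|\le CM^{-1/2},\qquad\sup|Q|\le CM^2. \tag{A.5}$$

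The function $\omega(t)=\kappa(ht)-\kappa(t/\tau)$ is supported in $\tau\le|t|\le2/h$, and each of its derivatives is bounded uniformly in $n$. Let $G$ be the inverse Fourier transform of the real, even function

$$\ell(t)=\frac{\kappa(t/\tau)}{\phi_U(t)}+\lambda^{-1}\omega(t)\,|t|^{56}\,Q(t^2), \tag{A.6}$$

and put

$$T_n=f_0(0)+\frac1n\sum_{i=1}^nG(W_i)-\int G\,(f_0*f_U).$$

Each $\psi\in\Psi_n$ integrates to zero and is nonnegative outside $[-1,1]$, so $\int|\psi|\le4C_2\eta$. All bounds below are uniform in $\psi\in\Psi_n$.

*Bias.* We have $E\,T_n-f_X(0)=(2\pi)^{-1}\int\ell\,\phi_U\,\phi_\psi-\psi(0)$, where

$$\ell(t)\phi_U(t)=\kappa(ht)+\omega(t)R(t^2)+\lambda^{-1}\omega(t)\,|t|^{56}\,Q(t^2)\,\phi_p(t).$$

Let $K$ be the inverse Fourier transform of $\kappa$. The first term contributes $\int K(y)\psi(hy)\,dy=\psi(0)+O(\eta h)$. By (A.5), the $L_1$ norms of the second and third terms are at most

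$$\int_1^{4/h^2}|R(\theta)|\,d\theta\le Ch^{-2}M^{-1/2}\le Ch\qquad\text{and}\qquad CM^2e^{-\tau/2}\le Ch,$$

respectively. Since $|\phi_\psi|\le 4C_2\eta$, the bias is $O(\eta h)$.

*Variance.* The first term in (A.6) contributes at most $e^{2\tau}=h^{-52}$ to $|G(x)|$. For the second, expand $Q$ and integrate by parts five times, using $e^{imt^2}=(2imt)^{-1}(e^{imt^2})'$. Each integration gains a factor $|mt|^{-1}$ and costs at most $C(1+|x|)$, so for $m\ne0$,

$$\Big|\int e^{imt^2}e^{-itx}\omega(t)|t|^{56}\,dt\Big|\le\frac{C(1+|x|)^5}{|m|^5}\int_{|t|\le2/h}|t|^{51}\,dt\le\frac{C(1+|x|)^5}{|m|^5\,h^{52}}.$$

Summing over $m$, with $y_m\le|m|$, gives $|G(x)|\le Ch^{-52}(1+|x|)^5$. Also, $\sup|G|\le\int|\ell|$ is bounded by a power of $\log n$, so $\eta\sup G^2\to0$. As $f_0*f_U$ has finite tenth moment,

$$E\,G(W)^2\le\int G^2\,(f_0*f_U)+4C_2\,\eta\sup G^2\le Ch^{-104}.$$

Since $n\eta^2=h^{-106}$, the variance of $T_n$ is $O(\eta^2h^2)$.

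The mean squared error of $T_n$ is therefore $O(\eta^2h^2)$, whereas $r_n=\eta\,h^{106/107}$. This proves the theorem. ∎
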